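# The Price of Replanning in Constrained Auto-Bidding with Horizon-Aggregate Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zuo and Kim (KDD 2026) propose an auto-bidder that forecasts one aggregate response for the remaining horizon and re-solves for its multiplier at every tick. They bound constraint violation linearly in the forecast error. We determine the worst-case loss of this rule in a fluid model of truthful auctions, where loss is forgone value plus a linear penalty for violation.

Suppose that responses are Lipschitz, constraints involve $d$ quantities per unit of value, and forecasts err by at most $\epsilon$ per remaining tick. Over a long horizon $T$, the worst-case loss is $\Theta(T\epsilon^{2/(d+3)})$, whereas never replanning loses $O(T\epsilon)$. Min-pacing is the case $d=1$, with rate $\sqrt\epsilon$.

For a single budget with slopes between $m$ and $L$, small errors and solvable budget equations, the worst-case long-horizon loss is $\Theta(\sqrt{L/m}\;T\epsilon^2/m)$. Independent unbiased noise attains this bound. Replanning only when the horizon halves removes the factor $\sqrt{L/m}$.

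## 1 Introduction

An auto-bidder must meet a budget and a cost-per-acquisition (CPA) target over a whole campaign while the market changes from tick to tick. The Generative Response Model of Yang, Zuo and Kim [1] predicts total remaining cost and value as functions of one bid multiplier. Its min-pacing controller plays the largest multiplier predicted to be feasible, then starts again with a new forecast. The analysis in [1] concerns the effect of forecast error on constraints. Its effect on value is studied only empirically.

Earlier analyses of forecast-based allocation are mostly of two kinds. The first fixes a price or a spending plan at the start [2, 3]. The second keeps re-optimizing, under assumptions such as a stationary market, a reused sample path, or a slowly changing forecast [4–7]. The design in [1] falls outside both. Its forecast can be wrong in a new direction at every tick, and it does not say which impressions come first.

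We show that the controller can then pay for an error of the same small size many times. An underestimate of future cost makes it buy a batch of poor impressions. The next, accurate, forecast reveals the overspend, so it skips a batch of good ones. The budget is back on track and the cycle can repeat. Smoothness of the response limits the number of cycles, and the limit is set by how many thin caps can be peeled from a convex body.

**Contributions.** For Lipschitz responses, we bound the loss of replanning at every tick by $O(T\epsilon^{2/(d+3)})$, with no stationarity or non-degeneracy assumption (Theorem 1). For every $d$, a market with $d$ capacity constraints matches the bound jointly in the error, the Lipschitz constant and the horizon (Theorem 2). For one budget, under the slope and root assumptions of [1], the worst-case cost of replanning is a factor $\sqrt\rho$, where $\rho$ is their slope ratio (Theorems 3 and 4, for small errors and long horizons). As a consequence of Theorem 4, drawing a fresh Monte Carlo scenario at every tick can lose $\Omega(T^{3/4})$.

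## 2 Problem Setup

**Impressions and constraints.** There are $T$ ticks of unit traffic, and $n_t=T-t+1$ ticks remain at tick $t$. An impression is a point $z$ in a cube $Z=[0,\bar z]^d$. The coordinate $z_1$ is its price per unit of value. The other coordinates are other metered quantities per unit of value.

Tick $t$ is a measure $\mu_t$ on $Z$, of mass at most one, which records the value on offer. As in the analysis of [1], outcomes equal their expectations. Winning one unit of value at $z$ consumes $a(z)\in\mathbb R^k$, where $a$ is affine. Total consumption should not exceed $B\in\mathbb R^k_+$. A budget corresponds to a coordinate $z_1$ of $a$. A CPA target $\tau$ corresponds to a coordinate $z_1-\tau$ with allowance zero.

**Multiplier-based bidding.** Multipliers lie in a compact convex set $Y\subset\mathbb R^k_+$ with $0\in Y\ne\{0\}$. The multiplier $\lambda$ wins the impressions with nonnegative score:

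$$\varphi_\lambda(z)=1-\langle\lambda,a(z)\rangle,\qquad W(\lambda)=\{z\in Z:\varphi_\lambda(z)\ge0\}.$$

This is the usual form of constrained bidding in second-price auctions [8]. The responses and the remaining allowance are

$$V_t(\lambda)=\mu_t(W(\lambda)),\qquad C_t(\lambda)=\int_{W(\lambda)}a\,d\mu_t,\qquad \mathcal C_t=\sum_{s\ge t}C_s,$$

$$B_1=B,\qquad B_{t+1}=B_t-C_t(\lambda_t).$$

**Objective.** Let $\mathrm{OPT}$ be the largest value of a feasible fractional selection of impressions. Define

$$\mathrm{Loss}=\mathrm{OPT}-\sum_tV_t(\lambda_t)+\max_{y\in Y}\langle y,-B_{T+1}\rangle .$$

The last term charges for violation and is zero on feasible runs. Implicit constants depend only on $d,Z,a,Y$.

**Structural assumptions.** At tick $t$ the bidder receives a forecast $\widehat{\mathcal C}_t$ of $\mathcal C_t$. Call $z$ *contested* if some multiplier in $Y$ loses it. For all $t$, $\lambda\in Y$ and $\delta>0$, we assume:

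- **(F)** $\|\widehat{\mathcal C}_t(\lambda)-\mathcal C_t(\lambda)\|\le\epsilon n_t$.
- **(L)** $\mu_t\{z\text{ contested}:|\varphi_\lambda(z)|\le\delta\}\le L\delta$.

Assumption (L) says that a small change in scores changes the value won by a proportionally small amount. It plays the role of the upper slope bound in [1].

## 3 Receding-Horizon Control on Aggregate Forecasts

**The replanning rule.** To *replan* at tick $t$ is to choose $\lambda_t\in Y$ such that

$$\langle B_t-\widehat{\mathcal C}_t(\lambda_t),\,y-\lambda_t\rangle\ge0\qquad\text{for all }y\in Y.\tag{1}$$

This is the optimality condition for the dual of the predicted problem. In the interior of $Y$, it says that predicted consumption equals the remaining allowance.

**Min-pacing is the case $d=1$.** The controller of [1], which builds on [9], uses a bid multiplier $\alpha\in[\underline\alpha,\bar\alpha]$. In a second-price auction it wins the impressions with $z\le\alpha$. The CPA slope assumption (C2) of [1] then forces $\underline\alpha>\tau$. Take

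$$Z=[0,\bar\alpha],\qquad a(z)=(z,\,z-\tau),\qquad Y=\{\lambda\ge0:\varphi_\lambda(\underline\alpha)\ge0\}.$$

Both $(1/\alpha,0)$ and $(0,1/(\alpha-\tau))$ implement $\alpha$. With continuous monotone predicted slacks, the choice $\alpha_t=\min\{\alpha_B,\alpha_C\}$ of the smaller constraint root satisfies (1) in each possible case:

- If both predicted slacks are nonnegative and one is zero, take the vector supported on that constraint.
- If both are positive, then $\alpha_t=\bar\alpha$. Take $\lambda_t=0$.
- If one is negative, then $\alpha_t=\underline\alpha$. Take a vertex of the triangle $Y$ that minimizes the inner product with the predicted slack. It is nonzero, so it implements $\underline\alpha$.

A slope bound $L_C$ on the cost curves gives (L) with $L=4L_C\bar\alpha/\underline\alpha$. Indeed, contested value has density at most $L_C/\underline\alpha$, and $\{z\in Z:|\varphi_\lambda(z)|\le\delta\}$ has length at most $4\bar\alpha\delta$.

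Marginal value per cost equals $1/\alpha$ at every tick, so the efficiency dispersion of [1] is zero. None of the losses below comes from their single-multiplier approximation.

**Dual identities.** For a given run and $t\le T+1$, let $g_t(\lambda)=B_t-\mathcal C_t(\lambda)$ be the true slack. Define the dual function and the cost of disagreement by

$$F_t(y)=\langle y,B_t\rangle+\sum_{s\ge t}\int(\varphi_y)_+\,d\mu_s,\qquad D_t(y,\lambda)=\int_{W(y)\triangle W(\lambda)}|\varphi_y|\,d\mu_t .$$

Weak duality gives $\mathrm{OPT}\le F_1(y)$ for all $y\in Y$. Comparing integrals over $W(y)$ and $W(\lambda)$ gives

$$\int(\varphi_y)_+\,d\mu_t=V_t(\lambda)-\langle y,C_t(\lambda)\rangle+D_t(y,\lambda).$$

Together with the update of $B_t$, this yields

$$F_t(y)=V_t(\lambda_t)+D_t(y,\lambda_t)+F_{t+1}(y),\tag{2}$$

$$F_t(y)-F_t(\lambda)=\langle g_t(\lambda),y-\lambda\rangle+\sum_{s\ge t}D_s(y,\lambda),\tag{3}$$

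$$g_{t+1}(\lambda_t)=g_t(\lambda_t).\tag{4}$$

**The plan-once benchmark.** Put $\eta=\epsilon T\operatorname{diam}Y$. At every replanning tick, (1) and (F) give

$$\langle g_t(\lambda_t),\lambda_t-y\rangle\le\eta\qquad\text{for all }y\in Y.\tag{5}$$

Suppose that $\lambda_1$ is kept for the whole horizon. Then $B_{T+1}=g_1(\lambda_1)$ and $F_1(\lambda_1)=\sum_tV_t(\lambda_1)+\langle\lambda_1,B_{T+1}\rangle$. By (5), planning once has $\mathrm{Loss}\le\eta=O(T\epsilon)$. This standard argument (compare [2]) gives our benchmark.

## 4 Theoretical Analysis

We prove a general upper bound (§4.1), a matching construction (§4.2), and sharp bounds under the slope assumptions of [1] (§4.3). Full proofs are in Appendix A. For $0<\epsilon\le L$, write

$$\Gamma=\min\Big\{1,\ \epsilon T,\ L(\epsilon/L)^{2/(d+3)}\Big\}.$$

### 4.1 Forecast error and loss

**Theorem 1 (Upper bound).** *Under (F) and (L), every run that satisfies (1) at all ticks has $\mathrm{Loss}=O(T\Gamma)$.*

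*Proof sketch.* The loss at tick $t$ lies in the region where $\lambda_t$ disagrees with an optimal multiplier for the next tick. Since the forecast is accurate, later ticks put little weight in this region. Inside a small cube away from the optimal decision boundary, the region is a cap cut off by a hyperplane. Assumption (L) controls the mass near that hyperplane, and Lemma 1 controls the rest. The bounds for cubes of different sizes form a geometric series. ∎

**Lemma 1 (Peeling).** *Let $Q\subset\mathbb R^d$ be a convex Borel set of diameter at most $R$, and let $0<r\le R$ and $\kappa>0$. Let $\nu_1,\dots,\nu_T$ be finite measures on $Q$. For each $t$ in a set $S$ of ticks, let $E_t\subset Q$ be a Borel set such that $Q\setminus E_t$ is convex and*

$$\sum_{s\ge t}\nu_s(E_t)\le\kappa .$$

*Let $E_t^r$ be the set of points of $Q$ at distance at least $r$ from $Q\setminus E_t$, with $E_t^r=Q$ if $E_t=Q$. Then*

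$$\sum_{t\in S}\nu_t(E_t^r)=O\big(\kappa\,(R/r)^{(d+1)/2}\big).$$

**Remark on assumption (F).** The proof of Theorem 1 uses only that each forecast errs by at most $\epsilon T$. It therefore also covers the additive traffic error of [1].

### 4.2 The bound is attained in every dimension

**Assumptions.** Let $Z=[0,1]^d$, $a(z)=z$ and $Y=[0,5]^d$, so that there are $d$ capacity constraints. For $d=1$, this is min-pacing with a budget alone.

**Theorem 2 (Lower bound).** *For every $d\ge1$, $T\ge4$ and $0<\epsilon\le L$, there are a market satisfying (L) and forecasts satisfying (F), all fixed in advance, with the following property. Runs satisfying (1) at all ticks exist, and every such run has*

$$B_{T+1}=0\qquad\text{and}\qquad\mathrm{OPT}-\sum_tV_t(\lambda_t)=\Omega(T\Gamma).$$

*Proof sketch.* Impressions arrive in pairs of batches with equal consumption, first a poor batch and then a good one. While a poor batch is on sale, the forecast omits its good partner. All other forecasts are exact. We use $J$ quality levels and about $J^{(d-1)/2}$ consumption directions, ordered so that the current pair is always the marginal one. The controller buys every poor batch and no good batch. Forecast accuracy permits a loss of order $T\epsilon J^{(d+1)/2}$, and smoothness permits $TL/J$. Balancing the two gives the exponent. ∎

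These runs meet every constraint exactly, so a violation bound cannot detect their loss.

### 4.3 Slope bounds and unbiased noise

The market of Theorem 2 has flat stretches, which [1] excludes, and its errors are chosen adversarially. For one budget, neither feature is needed.

**Assumptions.** Let $Z=[0,5]$, $a(z)=z$ and $Y=[0,1]$. Write curves and slacks as functions of $\alpha=1/\lambda\in[1,5]$. The bound on the mass of $\mu_t$ is not needed here. In place of (L), we use assumption (C1) of [1] in Lipschitz form:

- **(C)** On $[1,5]$, each $C_t$ is $L$-Lipschitz and each $\mathcal C_t/n_t$ increases at rate at least $m$, where $0<m\le L$.

Let $0<\epsilon\le L/4$, $\rho=L/m$ and $\omega=\min\{1,\epsilon/m\}$. Forecasts are nondecreasing, and min-pacing plays $\alpha_t=\sup\{\alpha\in[1,5]:\widehat{\mathcal C}_t(\alpha)\le B_t\}$, or $1$ if this set is empty.

The *halving schedule* replans at tick 1. After replanning with $n\ge2$ ticks left, it keeps its multiplier until $\lceil n/2\rceil$ are left, and then replans again.

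**Theorem 3 (Loss under slope bounds).** *Assume (F) and (C), and assume $\widehat{\mathcal C}_t(\alpha_t)=B_t$ at each replanning tick. Then*

$$\mathrm{Loss}\le108\,T\sqrt{L\epsilon}\,\omega^{3/2}+\epsilon\quad\text{when replanning at every tick,}$$

$$\mathrm{Loss}\le12\,T\epsilon\omega+\epsilon\quad\text{under the halving schedule.}$$

*In both cases $|B_{T+1}|\le\epsilon$.*

Say that a forecaster has *$(\epsilon,p)$-fresh noise* if, for every $t\le T/2$ and every fixed $\alpha$, each of the events

$$\widehat{\mathcal C}_t(\alpha)\le\mathcal C_t(\alpha)-\epsilon n_t,\qquad\widehat{\mathcal C}_t(\alpha)\ge\mathcal C_t(\alpha)+\epsilon n_t$$

has probability at least $p$ given the past.

**Theorem 4 (Fresh noise suffices).** *If $T\ge4\sqrt{L\omega/\epsilon}$, there is a market with the following properties.*

1. *Every $C_t$ has slopes in $[m,L]$ on $[1,5]$, and $C_t(1)=1/4$.*
2. *For every forecaster with $(\epsilon,p)$-fresh noise, min-pacing at every tick has*
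$$\mathbb E\,\mathrm{Loss}\ge\frac{p}{6144}\,T\sqrt{L\epsilon}\,\omega^{3/2}.$$
3. *Suppose the forecast is $\mathcal C_t\pm\epsilon n_t$, with independent fair signs, for $t\le T/2$, and is exact afterwards. Then the hypotheses of Theorem 3 hold under both schedules, and $B_{T+1}=0$.*

*Proof sketch for Theorems 3 and 4.* The multipliers that meet the budget within a fixed tolerance form an interval, and this interval only grows. The interval contains little future cost, so repeated mistakes require it to expand. This gives the upper bounds. For the lower bound, we place the current impressions in two thin bands, one on each side of the optimum, and move the bands outward over time. At every tick, one of the two signs of the noise misclassifies a whole band. ∎

For $\epsilon\le m$, the two rates per tick are $\sqrt\rho\,\epsilon^2/m$ and $\epsilon^2/m$. For $m\le\epsilon$, they are $\sqrt{L\epsilon}$ and $\epsilon$.

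**Monte Carlo forecasts.** Take $L=1/8$, $m=\epsilon=T^{-1/2}$ and $T$ large, so that $C_t\in[1/4,3/4]$ in Theorem 4. At each tick $t$, simulate a new independent unit-cost impression for every $s\ge t$, won at $\alpha$ with probability $C_s(\alpha)$. Report the simulated total cost.

This forecast is unbiased. For $t\le T/2$, its value at each $\alpha$ is a sum of independent Bernoulli variables with total variance in $[3T/32,\,T/4]$. By the Berry–Esseen theorem, it has $(\epsilon,p)$-fresh noise for an absolute constant $p>0$. Min-pacing therefore has expected loss $\Omega(T^{3/4})$, although the forecast's standard deviation is $O(\sqrt T)$.

## 5 A Worked Example

The experiments in [1] use 48 ticks and report traffic errors between 2.7% and 7.4%. The following instance has 48 ticks, exact per-opportunity curves, and a traffic error of at most 5%. It has steep curves and an adversarial order, and is not a model of their data.

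Let $B=1$ and $b_j=0.95^{j-1}$. For $j=1,\dots,23$, tick $2j-1$ offers a poor batch and tick $2j$ offers a good batch, each costing $0.05\,b_j$. The last two ticks offer good batches of total cost $b_{24}$. Poor batches have $z\ge10$, each worse than the one before. Good batches have $z\in[0.99,1]$, each better than the one before. The traffic forecast is 5% low at poor ticks and exact otherwise.

At tick $2j-1$, the budget and the cost of the remaining good impressions both equal $b_j$. The controller aims at a true cost of $b_j/0.95>1.05\,b_j$, so it buys the poor batch. At tick $2j$, the budget covers exactly the later good impressions, so it skips the good batch.

| Controller | Budget spent on poor impressions | Value relative to OPT |
|---|---|---|
| Replan at every tick | $1-0.95^{23}>69\%$ | below 38% |
| Keep the first plan, stop when the budget runs out | at most $1/0.95-1<5.3\%$ | above 93% |

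## 6 Related Work

**Replanning in advertising.** Chen et al. [4] show that frequent re-optimization reduces delivery error under a constant supply bias. Yang, Zuo and Kim [1] give violation bounds for arbitrary bounded errors. Our results do not contradict either. They measure the value that such corrections can cost.

**Re-solving heuristics.** Cooper [10] showed by example that re-solving can hurt. Bumpensanti and Wang [11] proved that frequent re-solving can lose $\Omega(\sqrt T)$ under degeneracy with known demand, and Chen [12] studies the benefit of fewer solves with a Markov state. Sparse re-solving schedules appear in [11, 13], so the halving schedule is not a new idea. Chen and Wang [5] analyze re-solving for stationary arrivals beyond non-degeneracy. Our lower bounds have a different source: they hold with no demand randomness and are caused by forecast revisions.

**Non-stationary allocation with predictions.** Other algorithms have guarantees in terms of summed per-period distribution errors [2, 3], or errors in predicted demand volume [14]. Xu et al. [6] obtain $O(\log^2T)$ regret by re-solving on one reused sample path, assuming densities that are bounded below and vary smoothly in time. Li and Zhang [7] obtain constant regret for finitely many types with a first-order policy and slowly changing forecasts. We know of no earlier tight bound for re-solving under arbitrary bounded errors in the aggregate forecast.

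**Techniques.** Charging each tick against an updated optimum follows the compensated coupling of Vera and Banerjee [15]. The hypothesis of Lemma 1 resembles a time-reversed eluder condition [16]. Its proof combines the sampling method of Clarkson and Shor [17] with a classical cap-volume count, in the spirit of Dudley's approximation of convex bodies [18]. We claim no novelty for that count.

## 7 Conclusion

With Lipschitz responses and a long horizon, replanning at every tick turns an aggregate forecast error $\epsilon$ into a worst-case loss of order $\epsilon^{2/(d+3)}$ per tick. Under these assumptions alone, the linear violation bound of [1] has no counterpart for value, even for one multiplier. For one budget with a slope floor and small errors, replanning costs a factor $\sqrt\rho$, which the halving schedule removes. Our lower bound for $d\ge2$ uses adversarial errors, and the rate under isotropic random errors remains open.

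## Appendix A: Full Proofs

### A.1 Proof of Lemma 1 (Peeling)

*Step 1 (a volume count).* Suppose that each of $z_2,\dots,z_N\in Q$ is at distance at least $r$ from the convex hull of its predecessors, starting from $z_1\in Q$. We claim that $N=O((R/r)^{(d+1)/2})$.

Let $K_i$ be the closed $R$-neighborhood of $\operatorname{conv}(z_1,\dots,z_i)$. For $i\ge2$, there is a unit vector $u$ with $\langle u,z_i\rangle\ge\langle u,z_j\rangle+r$ for all $j<i$. Hence $K_i\setminus K_{i-1}$ contains the cap

$$\{x:\|x-z_i\|\le R,\ \langle u,x-z_i\rangle>R-r\}.$$

This cap has height $r$ and base radius $\sqrt{2Rr-r^2}\ge\sqrt{Rr}$, so its volume is $\Omega(r(Rr)^{(d-1)/2})$. The caps are disjoint and lie in a ball of radius $2R$. The claim follows.

*Step 2 (sampling).* Let $\Pi$ be a Poisson process on $\{1,\dots,T\}\times Q$ whose intensity $\Lambda$ equals $\nu_t/\kappa$ on slice $t$. Call a point $(t,z)$ of $\Pi$ *exposed* if $t\in S$, $z\in E_t^r$, and no other point of $\Pi$ lies in $\{t,\dots,T\}\times E_t$. Points are counted with multiplicity.

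The Mecke equation [19, Chapter 4] states that, for measurable $f\ge0$,

$$\mathbb E\sum_{x\in\Pi}f(x,\Pi-\delta_x)=\int\mathbb E f(x,\Pi)\,d\Lambda(x).$$

The set $\{t,\dots,T\}\times E_t$ has intensity at most one, so it contains no point with probability at least $e^{-1}$. The expected number of exposed points is therefore at least $(e\kappa)^{-1}\sum_{t\in S}\nu_t(E_t^r)$.

*Step 3 (comparison).* Exposed points have distinct times, since $E_t^r\subset E_t$. List them by decreasing time. The predecessors of $(t,z)$ lie in the convex set $Q\setminus E_t$, so $z$ is at distance at least $r$ from their convex hull. Step 1 bounds the number of exposed points in every realization. Comparing with Step 2 proves the lemma. ∎

### A.2 Proof of Theorem 1 (Upper Bound)

*Step 1 (loss of one tick).* Let $F_t^*=\min_YF_t$, let $y_t$ minimize $F_{t+1}$ over $Y$, and set

$$r_t=F_t^*-V_t(\lambda_t)-F_{t+1}^*.$$

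The violation penalty equals $-F_{T+1}^*$, and $\mathrm{OPT}\le F_1^*$. Thus $\mathrm{Loss}\le\sum_tr_t$. By (3) at tick $t+1$, followed by (4) and (5),

$$\big[F_{t+1}(\lambda_t)-F_{t+1}^*\big]+\sum_{s>t}D_s(y_t,\lambda_t)=\langle g_t(\lambda_t),\lambda_t-y_t\rangle\le\eta .\tag{6}$$

Both terms on the left are nonnegative. Using (2) with $y=\lambda_t$, and again with $y=y_t$, we get

$$r_t\le\min\{\eta,\ D_t(y_t,\lambda_t)\}.\tag{7}$$

In particular, $\mathrm{Loss}\le\eta T=O(\epsilon T^2)$. Also $\mathrm{Loss}=O(T)$, since $\mathrm{OPT}\le T$, $B\ge0$ and each $C_t$ is bounded. It remains to prove the bound given by the third term of $\Gamma$.

*Step 2 (thinning).* Let $X_t=W(y_t)\triangle W(\lambda_t)$. All its points are contested. Put $\nu_t=\mu_t$ if $D_t(y_t,\lambda_t)\le\eta$, and $\nu_t=\eta\mu_t/D_t(y_t,\lambda_t)$ otherwise. Then $\nu_t\le\mu_t$, and (6) and (7) give

$$r_t\le\int_{X_t}|\varphi_{y_t}|\,d\nu_t,\qquad\sum_{s\ge t}\int_{X_t}|\varphi_{y_t}|\,d\nu_s\le2\eta .\tag{8}$$

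*Step 3 (scales).* Choose a constant $G$ that bounds both the absolute value and the Lipschitz constant of every score on $Z$. For $\theta\in\{G/2,G/4,\dots\}$, put

$$X_t^\theta=X_t\cap\{\theta<|\varphi_{y_t}|\le2\theta\},\qquad A_\theta=2\theta\sum_t\nu_t(X_t^\theta).$$

By (8), $\mathrm{Loss}\le\sum_\theta A_\theta$. Fix $\theta$ and set

$$w=\Big(\frac{\eta\theta}{LT}\Big)^{2/(d+3)},\qquad\delta=\frac w\theta .$$

We show that $A_\theta=O(LTw)$. If $\delta>\theta/2$, then (L) applied to $y_t$ gives $A_\theta\le4\theta^2LT\le8LTw$.

Now let $\delta\le\theta/2$. By (L) applied to $\lambda_t$, the points with $|\varphi_{\lambda_t}|\le\delta$ contribute at most $2\theta L\delta T=2LTw$ to $A_\theta$.

*Step 4 (the remaining points).* Partition $Z$ into $O(\theta^{-d})$ cubes, half-open where needed, of diameter at most $R=\theta/(2G)$. Fix one cube $Q$, and let $S$ be the set of ticks for which $X_t^\theta$ meets $Q$.

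For $t\in S$, the score $\varphi_{y_t}$ has constant sign on $Q$ and absolute value above $\theta/2$. Put $E_t=X_t\cap Q$. Then $Q\setminus E_t$ is either $Q\cap\{\varphi_{\lambda_t}\ge0\}$ or $Q\cap\{\varphi_{\lambda_t}<0\}$, so it is convex. By (8),

$$\sum_{s\ge t}\nu_s(E_t)\le4\eta/\theta .$$

Every point of $E_t$ with $|\varphi_{\lambda_t}|>\delta$ lies in $E_t^r$ for $r=\delta/G\le R$.

Apply Lemma 1 in each cube. The remaining contribution to $A_\theta$ is

$$O\Big(\theta\cdot\theta^{-d}\cdot\frac\eta\theta\cdot\Big(\frac\theta\delta\Big)^{(d+1)/2}\Big)=O\big(\eta\theta\,w^{-(d+1)/2}\big)=O(LTw).$$

*Step 5 (summation).* The series $\sum_\theta\theta^{2/(d+3)}$ is geometric. Therefore

$$\mathrm{Loss}=O\Big(LT\Big(\frac\eta{LT}\Big)^{2/(d+3)}\Big)=O\big(TL(\epsilon/L)^{2/(d+3)}\big).\qquad∎$$

### A.3 Proof of Theorem 2 (Lower Bound)

*Step 1 (parameters).* Let $J=\lceil(L/\epsilon)^{2/(d+3)}\rceil$ and $\sigma_j=1+j/J$ for $0\le j\le J$. Let $U$ be a maximal set of unit vectors in $\mathbb R_+^d$ with pairwise inner products at most $1-1/J$. Balls of radius $\sqrt{2/J}$ around $U$ cover the nonnegative part of the sphere, so $|U|=\Omega(J^{(d-1)/2})$. Put $\bar v=3\sqrt d+2$ and

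$$N=\min\{J|U|,\lfloor T/4\rfloor\},\quad n=\Big\lfloor\frac T{4N}\Big\rfloor,\quad q=\min\Big\{\frac1{\bar v},\frac L{2\bar v^2J},2\epsilon N\Big\},\quad h=qn.$$

Both $L/J$ and $\epsilon J|U|$ are $\Omega(L(\epsilon/L)^{2/(d+3)})$, and $\lfloor T/4\rfloor\ge T/8$. Hence $q=\Omega(\Gamma)$. Also $T/8\le Nn\le T/4$ and $h\le\epsilon T/2$.

*Step 2 (the market).* List the pairs $(j,u)\in\{1,\dots,J\}\times U$ by nondecreasing $j$, and keep the first $N$. Let $\lambda^\circ=(3,\dots,3)$.

Pair $(j,u)$ consists of a poor batch followed by a good batch. Each batch lasts $n$ ticks and offers an amount $q$ of items per tick. Each unit of items consumes $u$. Its value is

$$v=\langle\lambda^\circ,u\rangle-\sigma\ \text{ (poor)},\qquad v=\langle\lambda^\circ,u\rangle+\sigma\ \text{ (good)},$$

with $\sigma$ spread uniformly over $(\sigma_{j-1},\sigma_j)$. Since $1\le v\le\bar v$, an item is the point $z=u/v\in Z$ with weight $v$. The batches end by tick $T/2$, and later ticks offer nothing. Let $B$ be the total consumption of the good batches.

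Each tick has mass at most $q\bar v\le1$. The condition $|\varphi_\lambda|\le\delta$ implies $|v-\langle\lambda,u\rangle|\le\delta\bar v$, which confines $\sigma$ to an interval of length $2\delta\bar v$. Such items have total value at most $\bar v\cdot qJ\cdot2\delta\bar v\le L\delta$. So (L) holds.

*Step 3 (the forecasts).* During a poor batch, the forecast is the aggregate response of the remaining market with that pair's good batch deleted. At all other ticks it is exact. The error is at most $h\le\epsilon T/2$ and occurs only when $n_t\ge T/2$. So (F) holds.

*Step 4 (the current pair is marginal).* For the current pair $(j,u)$, let $\lambda^\pm=\lambda^\circ\pm\sigma_ju\in Y$. Every item of a later pair $(j',u')$ satisfies

$$\sigma>\sigma_j\langle u,u'\rangle\ge0 .$$

If $j'>j$, this holds because $\sigma>\sigma_j$. If $j'=j$, it holds because $\sigma>\sigma_j-1/J\ge\sigma_j(1-1/J)$.

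Thus both $\lambda^-$ and $\lambda^+$ win all later good items and no later poor items. Items of the current pair have $\sigma<\sigma_j$. So $\lambda^-$ wins all of them, and $\lambda^+$ wins none.

*Step 5 (a root determines the allocation).* Let $\hat\mu$ be the total measure of the forecast market at tick $t$. Suppose that $\widehat{\mathcal C}_t(\lambda')=B_t$ for some $\lambda'\in Y$. Then $\lambda'$ solves (1). If $\lambda$ is any solution, taking $y=\lambda'$ in (1) gives

$$0\ge\langle\widehat{\mathcal C}_t(\lambda')-\widehat{\mathcal C}_t(\lambda),\lambda-\lambda'\rangle=\int_{W(\lambda)\triangle W(\lambda')}|\varphi_\lambda-\varphi_{\lambda'}|\,d\hat\mu .$$

The integrand is positive on the domain of integration, and $\hat\mu\ge\mu_t$. So $\lambda$ and $\lambda'$ win the same items at tick $t$, up to a null set.

*Step 6 (the run).* Let $b$ be the consumption of the good batches in pairs after the current pair $(j,u)$. We show by induction that the current pair starts with allowance $b+hu$. This holds for the first pair by the choice of $B$.

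Suppose the amount $x$ of the poor batch offered so far has all been bought. The allowance is then $b+(h-x)u$. By Steps 3 and 4, this equals $\widehat{\mathcal C}_t(\lambda^-)$. By Step 5, the controller also buys everything at the current tick. It therefore buys the whole poor batch.

The good batch starts with allowance $b=\widehat{\mathcal C}_t(\lambda^+)$. The controller buys nothing, and this equality persists throughout the batch. The next pair starts with allowance $b$, which completes the induction.

After the last pair, the allowance is zero and (1) holds trivially. Buying exactly the good batches is feasible, and each good batch is worth at least $2h$ more than its partner. Hence

$$\mathrm{OPT}-\sum_tV_t(\lambda_t)\ge2hN\ge qT/4=\Omega(T\Gamma).\qquad∎$$

### A.4 Proof of Theorem 3 (Loss under Slope Bounds)

*Step 1 (two facts for one budget).* By (4),

$$g_{t+1}(\alpha)-g_t(\alpha_t)=\mathcal C_{t+1}(\alpha_t)-\mathcal C_{t+1}(\alpha).$$

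Replacing $\mathcal C_{t+1}$ by $\mathcal C_t$ on the right gives $g_t(\alpha)-g_t(\alpha_t)$. All the curves $C_s$ are nondecreasing, so

$$g_{t+1}(\alpha)\text{ lies between }g_t(\alpha)\text{ and }g_t(\alpha_t).\tag{9}$$

Moreover $dC_t(z)=z\,d\mu_t(z)$, and so

$$D_t(1/\alpha,1/\alpha')=\int_{z\text{ between }\alpha\text{ and }\alpha'}\Big|\frac1z-\frac1\alpha\Big|\,dC_t(z).\tag{10}$$

*Step 2 (nested intervals).* For either controller, consider two consecutive ticks $t_0<t_1$ of the halving schedule, and put $n=n_{t_0}$. For $t_0\le t\le t_1$, define the interval

$$K_t=\{\alpha\in[1,5]:|g_t(\alpha)|\le\epsilon n\}.$$

We have $\alpha_t\in K_t$, by (F) at replanning ticks and by (4) between them. By (9), the intervals increase with $t$. The curve $\mathcal C_t$ rises by at most $2\epsilon n$ across $K_t$. Since $n_t\ge n/2$, assumption (C) gives

$$|K_t|\le\min\{4,\ 4\epsilon/m\}=4\omega .$$

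*Step 3 (one block).* Let $y=1/\alpha_{t_0}$ and $y'=1/\alpha_{t_1}$. Both $\alpha_{t_0}$ and $\alpha_{t_1}$ lie in $K_{t_1}$. By (3),

$$F_{t_1}(y)-F_{t_1}(y')\le\epsilon n\,|y-y'|\le4\epsilon\omega n .$$

Summing (2) over $t_0\le t<t_1$ then gives

$$F_{t_0}(y)-F_{t_1}(y')-\sum_tV_t(\alpha_t)\le4\epsilon\omega n+\sum_tD_t(y,1/\alpha_t).\tag{11}$$

Under the halving schedule the last sum is zero. In general, (10) bounds its term at tick $t$ by $4\omega$ times the rise of $C_t$ across $K_t$.

*Step 4 (counting cost).* Cut the line into cells of width $w=2\sqrt{\epsilon\omega/L}$. At most $4\omega/w$ cells are ever contained in some $K_t$. From the first tick at which a cell is contained in $K_t$, its total cost over all remaining ticks is at most $2\epsilon n$. At each tick, the rest of $K_t$ lies in at most two cells and has cost at most $2Lw$.

The rises in the block therefore sum to at most

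$$\frac{8\epsilon\omega n}w+2Lwn=8n\sqrt{L\epsilon\omega}.$$

Since $\epsilon\le L\omega$, the right side of (11) is at most $36\,n\sqrt{L\epsilon}\,\omega^{3/2}$.

*Step 5 (telescoping).* We have $\lceil n/2\rceil\le2n/3$ for $n\ge2$, so the values of $n$ over all blocks sum to at most $3T$. Both controllers replan at tick $T$, which gives $|B_{T+1}|\le\epsilon$. Also

$$F_T(1/\alpha_T)-V_T(\alpha_T)+(-B_{T+1})_+=B_{T+1}/\alpha_T+(-B_{T+1})_+\le\epsilon .$$

Add this to the sum of (11) over the blocks, and use $\mathrm{OPT}\le F_1(1/\alpha_1)$. Both bounds follow. ∎

### A.5 Proof of Theorem 4 (Fresh Noise Suffices)

*Step 1 (the market).* Put

$$J=\big\lceil\sqrt{L\omega/\epsilon}\,\big\rceil,\qquad n=\Big\lfloor\frac T{2J}\Big\rfloor,\qquad\sigma_j=\frac\omega8\Big(1+\frac jJ\Big)\quad(0\le j\le J).$$

Since $L\omega\ge\epsilon$, we have $J\le2\sqrt{L\omega/\epsilon}\le T/2$. Hence $T/4\le Jn\le T/2$.

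Divide the first $Jn$ ticks into $J$ phases of length $n$. At every tick, let $C_t(1)=1/4$ and let $C_t$ have slope $L$ where $|\alpha-3|\ge1$. In phase $j$, let it also have slope $L$ on the two bands $\sigma_{j-1}<|\alpha-3|<\sigma_j$. Everywhere else its slope is $m$.

These curves come from an atom of mass $1/4$ at $z=1$ together with $d\mu_t=dC_t/z$ on $(1,5]$. Set $B=\mathcal C_1(3)$. Part 1 holds by construction.

*Step 2 (loss counts mistakes).* The constant multiplier $3$ spends exactly $B$, so $F_1(1/3)=\sum_tV_t(3)\le\mathrm{OPT}$. The violation penalty is at least $-B_{T+1}/3$. Summing (2) with $y=1/3$ gives

$$\mathrm{Loss}\ge\sum_tD_t(1/3,1/\alpha_t).$$

*Step 3 (a mistake with probability $p$).* Let $t$ be in phase $j$. The bands of later phases lie farther from $3$, so

$$|\mathcal C_t(3\pm\sigma_j)-\mathcal C_t(3)|\le mT\frac\omega4+Ln\frac\omega{8J}\le\frac{\epsilon T}4+\frac{\epsilon T}{16}<\epsilon n_t .$$

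The sign of $g_t(3)$ is determined by the past.

- If $g_t(3)\ge0$, then with conditional probability at least $p$ we have $\widehat{\mathcal C}_t(3+\sigma_j)<B_t$. In that event $\alpha_t\ge3+\sigma_j$.
- If $g_t(3)<0$, then with conditional probability at least $p$ we have $\widehat{\mathcal C}_t(3-\sigma_j)>B_t$. In that event $\alpha_t\le3-\sigma_j$.

In either event, a whole band lies between $3$ and $\alpha_t$. Its cost is $L\omega/(8J)$, and on it $|1/z-1/3|\ge\omega/96$. By (10),

$$\mathbb E\,\mathrm{Loss}\ge p\cdot\frac T4\cdot\frac{L\omega^2}{768J}\ge\frac p{6144}\,T\sqrt{L\epsilon}\,\omega^{3/2}.$$

This proves part 2.

*Step 4 (roots exist).* The forecaster of part 3 is continuous and satisfies (F). We have $g_1(3)=0$. As long as all earlier replans found roots, (4) and (9) give $|g_t(3)|\le\epsilon T$.

For $t\le\lfloor T/2\rfloor+1$, the curve $\mathcal C_t$ rises by at least $LT/2\ge2\epsilon T$ on each side of $3$. Hence $\widehat{\mathcal C}_t(1)\le B_t\le\widehat{\mathcal C}_t(5)$, and a root exists.

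Both schedules replan at tick $\lfloor T/2\rfloor+1$, where the forecast is exact. By (4), that root remains the unique root at all later ticks. Thus $B_{T+1}=0$, which proves part 3. ∎
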